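# Small Minimum-Depth Excitatory Networks Mirror Sharply-Defined Concept Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

A layered network can recognize a hierarchically-structured concept by devoting one neuron to each sub-concept. We prove a converse. Consider a hierarchy with $\ell$ levels and $k$ children per concept, in which a concept is present when at least a fixed fraction $r\in(0,1)$ of its children are present. Take any network with exactly $\ell$ layers, $S$ neurons, nonnegative weights and nondecreasing activation functions. Suppose its output separates random minimal positive examples of the top concept from random maximal negative examples with error $\eta$. We assign to every level $j$ concept a neuron in layer $j$ whose thresholded activity reports that concept, whichever other level $j$ concepts are present. On random borderline instances, the error averaged over each level is $O(\eta+\ell\log S/\sqrt{k})$. The accurate neurons are distinct, and each has an edge to the neuron assigned to its parent.

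We then consider robust recognition, in which the network may answer arbitrarily between two thresholds $r_1\le r_2$ bounded away from $0$ and $1$. For fixed $\ell$, if $k$ and $1/(r_2-r_1)$ both exceed a large enough power of $\log S$, then all but a small fraction of the concepts again have their own neurons in the matching layers. Finally, examples show that the conclusion can fail with one extra layer, one inhibitory input, exponentially many neurons, or a constant gap between the thresholds.

**Keywords:** Hierarchical Concepts, Concept Neurons, Network Dissection, Excitatory Networks, Monotone Threshold Circuits

## 1 Introduction

Why should a network that is asked only to recognize a whole object contain neurons for the object's parts? Experiments in computer vision find such neurons, with simple parts in low layers and compound parts in higher ones [2, 3]. Prompted by these findings, Lynch and Mallmann-Trenn [1] put forward the thesis that neural representations *mirror* the structure of the concepts they represent. They introduced a model of concept hierarchies, and showed that a network can learn a copy of a hierarchy and use it for recognition.

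That work shows that mirroring is possible. It does not ask whether mirroring is necessary, since its recognition problem already requires a neuron for every sub-concept. Once this requirement is dropped, a network has much freedom. It might spread a concept over many neurons, pack many concepts into one analog value, or use intermediate features unrelated to the hierarchy.

This paper identifies conditions under which it cannot avoid mirroring. The network must be excitatory, it must have one layer per level, and its size must be at most exponential in a small power of the branching factor. The hierarchy must have sharp or nearly sharp thresholds, bounded away from $0$ and $1$. Under these conditions, *recognizing the top concept forces almost every sub-concept to have a neuron of its own, in the layer that matches its level.* Each such neuron reports its concept on random borderline instances, regardless of which other concepts of that level are present.

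We assume nothing about the hidden neurons, the sizes of the weights, or the way the network was obtained. The activation functions may be thresholds, sigmoids, ReLUs, or any other nondecreasing functions. So any training procedure that produces an accurate network of this kind produces concept neurons, even if it sees only top-level labels.

**In more detail:** Sections 2 and 3 give the data and network models. Section 4 defines what it means for a neuron to report a concept. As in network dissection [2], we threshold the neuron's activity and compare the result with the presence of the concept.

Section 5 states the main result, Theorem 5.1, for sharp thresholds. It needs the network to be correct only on most examples from two explicit distributions, and it recovers the edges of the hierarchy as well as its nodes. Section 6 treats the robust recognition problem of [1], for a fixed number of levels and an inverse-polylogarithmic gap. That result assumes correctness on all inputs covered by the specification, and recovers only the nodes. Section 7 shows that none of the main hypotheses can simply be dropped, and Section 8 lists open problems. Appendices A–C contain the analysis.

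**Related work:** The data model and the noisy showing of a concept come from [1]. Later papers add overlap and feedback [4] and multi-neuron representations [5]. In all of these, representing neurons are part of the specification.

Yao [6] and Håstad and Goldmann [7] proved depth hierarchy theorems for monotone threshold circuits. Liu, Baraniuk and Sonkar [8] transfer these bounds to majority trees, and Mikulincer and Reichman [9] study size and depth in monotone networks. Our first two lemmas descend from the argument of [7], which classifies the inputs of a gate by how often they fire. They imply a depth lower bound of the same type, which we do not count as a contribution. Our question is different: we ask what the networks that *attain* the minimum depth must look like.

The idea that nonnegativity favors parts-based representations goes back to Lee and Seung [10]. Whittington et al. [11] prove that nonnegative activity and minimum energy make neurons selective for single factors in linear codes, and they study deep nonlinear networks experimentally. Zhou and Klindt [12] obtain related identifiability results. These theorems describe optimizers of an objective. Ours involve no objective and apply to every hidden layer of a nonlinear network.

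Parameter identifiability results [13, 14] recover a generic network, with a given activation function, from the exact real-valued function that it computes. We use a single output bit and make no genericity assumption. Appendix C uses the counting argument behind Occam's razor [15].

## 2 Data Model

### 2.1 Concept hierarchies and support

Fix integers $k,\ell\ge2$. A *concept hierarchy* is a complete $k$-ary tree of height $\ell$ with root $c^*$. The set of concepts at level $j$ is $C_j$, and the leaves are at level $0$. An *input* is a vector $x\in\{0,1\}^{C_0}$. A leaf is *$r$-supported* if its bit is $1$. A higher concept is $r$-supported if at least $rk$ of its children are.

Fix a constant $\rho>0$ and thresholds with $\rho\le r_1\le r_2\le1-\rho$. Let

$$a=\lceil r_2k\rceil,\qquad b=\lceil r_1k\rceil-1,\qquad \Delta=a-b\ge1 .$$

The thresholds are *sharp* if $r_1=r_2$, in which case $\Delta=1$. Logarithms are to base $2$.

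### 2.2 Borderline examples

**Definition 2.1 (Sparse showing and near miss).** For each concept $c$ we define random patterns $P_c$ and $Q_c$ on its leaves. If $c$ is a leaf, then $P_c=1$ and $Q_c=0$. Otherwise:

1. For the *sparse showing* $P_c$, mark $a$ children uniformly at random. Put independent sparse showings on them, and zeros on all other leaves.
2. For the *near miss* $Q_c$, choose $b$ children uniformly at random and set all their leaves to $1$. Put independent near misses on the other children.

Thus $P_c$ is a random minimal pattern that $r_2$-supports $c$. It is the noisy showing of [1]. Dually, $Q_c$ is a random maximal pattern that fails to $r_1$-support $c$. Putting $P$ or $Q$ "on a set" of concepts means using independent patterns on its members.

**Definition 2.2 (Scenes).** For $y\subseteq C_j$ we define three random inputs.

| Input | On concepts in $y$ | On concepts in $C_j\setminus y$ |
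|---|---|---|
| $\mathrm{lo}(y)$ | $P$ | all zeros |
| $\mathrm{mid}(y)$ | $P$ | $Q$ |
| $\mathrm{hi}(y)$ | all ones | $Q$ |

We call $\mathrm{mid}(y)$ the *scene* of $y$. In it, every level $j$ concept is either barely present or barely absent. Stochastically, $\mathrm{lo}(y)\le\mathrm{mid}(y)\le\mathrm{hi}(y)$, and both $\mathrm{lo}(y)$ and $\mathrm{hi}(y)$ increase with $y$.

## 3 Network Model

An *excitatory network* has layers $0,1,\dots,\ell'$, and we say that it has $\ell'$ layers. Layer $0$ has one neuron per leaf, whose activity is the input bit. A neuron $u$ in a higher layer has activity

$$u(x)=\varphi_u\Big(\sum_{u'}\omega_{u'u}\,u'(x)\Big).$$

The sum is over the preceding layer, the weights $\omega_{u'u}$ are nonnegative reals, and $\varphi_u:\mathbb R\to\mathbb R$ is nondecreasing. We write $S$ for the number of neurons, including inputs. During recognition, the networks of [1] are of this form, with threshold activations.

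**Definition 3.1 (Unit).** A *unit* of a neuron $u$ is a Boolean function $g(x)=\mathbf 1[u(x)\ge\tau]$, where $\tau$ is real. It *fires* when its value is $1$, and is *silent* otherwise. Its layer is that of $u$.

Units are monotone in $x$, and the units of one neuron are nested.

## 4 Problem Statements

Our hypotheses concern only the top concept.

**Definition 4.1 (Top-level error).** The *top-level error* of a unit $w$ is
$$\Pr[w(P_{c^*})=0]+\Pr[w(Q_{c^*})=1].$$

**Definition 4.2 (Robust recognition).** A unit *$(r_1,r_2)$-recognizes* $c^*$ if it fires whenever $c^*$ is $r_2$-supported, and is silent whenever $c^*$ is not $r_1$-supported.

Our conclusions concern the other concepts.

**Definition 4.3 (Deviation).** The *deviation* of a unit $g$ from a concept $c\in C_j$ is

$$\mathrm{dev}(g,c)=\max_{y\subseteq C_j}\ \Pr\big[g(\mathrm{mid}(y))\ne\mathbf 1[c\in y]\big].$$

The maximum makes this a strong form of selectivity. A unit of small deviation fires when $c$ is barely present, even if every other concept of its level is absent. It is silent when $c$ is barely absent, even if every other concept of its level is present.

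**Lemma 4.4.** Let $c\ne c'$ be concepts of the same level. If $\mathrm{dev}(g,c)<1/2$ and $\mathrm{dev}(g',c')<1/2$, then $g$ and $g'$ belong to different neurons.

*Proof.* On $\mathrm{mid}(\{c\})$, the unit $g$ fires more often than $g'$. On $\mathrm{mid}(\{c'\})$ the reverse holds. So the units are not nested. ∎

## 5 Mirroring for Sharp Thresholds

### 5.1 Main result

**Theorem 5.1 (Mirror Theorem).** For every $\rho>0$ there is a constant $\Gamma$ such that the following holds. Assume $r_1=r_2\in[\rho,1-\rho]$. Consider an excitatory network with $\ell$ layers and $S$ neurons, and a unit $w$ of layer $\ell$ with top-level error $\eta$. Let

$$\delta=\Gamma\Big(\eta+\frac{\ell\log S}{\sqrt k}\Big).$$

Then each $c\in C_j$, $1\le j\le\ell$, can be assigned a unit $\mathrm{rep}(c)$ of layer $j$, with $\mathrm{rep}(c^*)=w$, so that:

1. For each $j$, the average of $\mathrm{dev}(\mathrm{rep}(c),c)$ over $c\in C_j$ is at most $\delta$.
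2. Concepts with deviation below $1/2$ are assigned to distinct neurons. If $c\ne c^*$ is such a concept, its neuron has an edge of positive weight to the neuron assigned to its parent.
3. Let the input be the sparse showing $P_{c^*}$, and let $1\le j<\ell$. The probability that $\mathrm{rep}(c)$ is silent given that $c$ is marked has average at most $\delta$ over $c\in C_j$. So does the probability that it fires given that $c$ is unmarked.

Suppose that $\delta\le\varepsilon^2/\ell$ with $\varepsilon<1/2$. By Markov's inequality, at least a $1-\varepsilon$ fraction of each level $j\ge1$ consists of concepts that, together with all their ancestors, have deviation at most $\varepsilon$. By Part 2, this subtree of the hierarchy is a subgraph of the network.

For fixed $\ell$ and $\eta=o(1)$, this applies to every network with $2^{o(\sqrt k)}$ neurons. In particular, layer $j$ must have at least $(1-o(1))k^{\ell-j}$ neurons, even if activities have unlimited precision. Moreover, any two such networks have almost matching sets of concept neurons, whatever their widths and activation functions.

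In this range of sizes, $\ell$ is the minimum possible depth. Lemma A.2 shows that every unit of layer $\ell-1$ has top-level error $1-O(\log^2S/k)$, and a shallower network can be padded with relay neurons.

### 5.2 Proof idea

The analysis is in Appendices A and B. We first show that layer $j-1$ is almost blind to level $j$. When a sparse showing of a level $j$ concept is turned into a near miss, any particular firing unit of layer $j-1$ probably keeps firing. Next we show that a unit of layer $j$ cannot combine level $j$ concepts. Any few scenes on which it answers reliably are explained by a single concept.

We then descend from the output. Suppose that $w$ reports a concept $v$. In passing from a sparse showing of $v$ to a near miss, one child is lost and much clutter is added. The input weight that $w$ loses must exceed the weight that it gains from the clutter. This forces a constant share of the lost weight to come from units that respond reliably to that child. Such units are different for different children. Clutter would activate many of them at once unless they were accurate, so most of them are accurate.

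## 6 Extension to Robust Recognition

When $r_1<r_2$, no single child need decide the answer, and a network may ignore some children altogether. If the gap is narrow, concept neurons are still forced.

**Theorem 6.1 (Robust Mirror Theorem).** For all $\ell\ge2$, $\rho>0$ and $\varepsilon\in(0,1/2)$ there is a constant $\Gamma$ such that the following holds. Consider an excitatory network with $\ell$ layers and $S$ neurons, in which a unit of layer $\ell$ $(r_1,r_2)$-recognizes $c^*$. Assume

$$\rho\le r_1\le r_2\le1-\rho,\qquad k\ge(\log S)^\Gamma,\qquad r_2-r_1\le(\log S)^{-\Gamma}.$$

Then for every $1\le j<\ell$, at least a $1-\varepsilon$ fraction of the concepts $c\in C_j$ have a unit $g$ of layer $j$ with $\mathrm{dev}(g,c)\le\varepsilon$. These units belong to distinct neurons.

The proof is in Appendix C. Supposing that many concepts have no neuron, we bias the examples so that the answer hinges on those concepts. We then descend through the network and find a neuron for one of them.

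## 7 Limits of the Results

Let $n=k^\ell$. Call a concept *intermediate* if its level is between $1$ and $\ell-1$.

**Proposition 7.1.** Assume $2\le a\le k-1$. Let $p=\min\{1-a/k,\ b/k\}$, and assume sharp thresholds in Parts 1–3. There are threshold networks that $(r_1,r_2)$-recognize $c^*$ and have the following properties.

1. *One extra layer.* The network is excitatory, with $\ell+1$ layers and $O(n^2)$ neurons. Every unit has deviation at least $p$ from every intermediate concept.
2. *One inhibitory input.* The network has $\ell$ layers and $O(n)$ neurons, and all negative edges leave one leaf $e$. Every unit has deviation at least $p$ from every intermediate concept that is not an ancestor of $e$.
3. *Exponential size.* The network is excitatory, with $\ell$ layers and at most $\ell2^n$ neurons. Every unit has deviation at least $p$ from every intermediate concept.
4. *Wide gap.* The network is excitatory, with $\ell$ layers and $O(n)$ neurons. At each intermediate level, at least a $(\Delta-1)/k$ fraction of the concepts have no unit in their layer with deviation below $1/2$.

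*Proof.* Let $c\in C_j$ be intermediate. Constant units have deviation $1$. In Parts 1–3, so does the output, because it fires on $\mathrm{mid}(C_j\setminus\{c\})$.

A unit that fires only when $x_e=1$, for some fixed leaf $e$, fires on $\mathrm{mid}(C_j)$ with probability at most $a/k$. Its deviation is therefore at least $p$. This covers the input neurons.

The *canonical network* has a neuron for each concept, with unit weights from its children and threshold $a$.

For Part 1, take one copy of the canonical network for each leaf $e$. In that copy, add $k$ to the weight from $e$ to every layer $1$ neuron, and raise these neurons' thresholds by $k$. The copy is silent when $x_e=0$ and behaves normally otherwise. The output is the OR of the copies.

For Part 2, take two copies of layers $1,\dots,\ell-1$. Modify the first as in Part 1. In the second, subtract $k$ from the weight from $e$ to every layer $1$ neuron. Exactly one copy operates on each input, and the output applies threshold $a$ to the sum of both. A hidden neuron in the second copy fires only when $x_e=0$. If $e$ is not below $c$, this has probability at most $1-b/k$ on $\mathrm{mid}(\{c\})$.

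For Part 3, put an AND neuron in layer $1$ for each minimal supporting input. Relay these values upward and take their OR. All hidden neurons are silent on $\mathrm{mid}(\{c\})$.

For Part 4, let each concept ignore $\Delta-1$ fixed children and use threshold $b+1$ on the others. No non-input neuron depends on the leaves of an ignored concept. ∎

## 8 Conclusions and Future Work

For sharp or nearly sharp thresholds, small excitatory networks of minimum depth must represent almost all sub-concepts by individual neurons. The representation that [1] constructs is thus present in every solution of this kind. Our constants are large, and our guarantees concern scenes and sparse showings, not all inputs.

**Extensions to these results:** Does Theorem 6.1 hold with polynomial dependence on $\ell$? Can the size range $2^{o(\sqrt k)}$ in Theorem 5.1 be enlarged?

**Variations in the network model:** The first two examples in Section 7 split the inputs into cases and use a separate copy of the hierarchy for each. Does some context-dependent form of mirroring hold for all small networks with a few extra layers, or with limited inhibition?

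**Variations in the data model:** It would be interesting to treat overlapping concepts, and inputs with independent bits.

## A Analysis of Individual Neurons

### A.1 Preliminaries

**Designs.** Appendix C needs biased examples, so we work in slightly greater generality. A *design* gives each non-leaf concept $c$ a set $K_c$ of children and an integer $b_c$. A *split* of $c$ is a uniformly random pair $(A_c,D_c)$ of disjoint sets of children with

$$|A_c|=b,\qquad |A_c\cap K_c|=b_c,\qquad D_c\subseteq K_c,\qquad |D_c|=\Delta .$$

We assume that such pairs exist. The pattern $P_c$ marks $A_c\cup D_c$, and the pattern $Q_c$ puts ones on $A_c$. Otherwise they are built as before. The *standard design*, in which $K_c$ contains all children and $b_c=b$, gives Definition 2.1.

Define

$$q=\min_c\Big\lfloor\frac{\min\{b_c+\Delta,\ |K_c|-b_c\}}{\Delta}\Big\rfloor,\qquad L=\lceil\log S\rceil+2,\qquad \mu=\frac{5L^2}{q}.$$

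Throughout this appendix we assume $\mu\le10^{-8}$. Note that $\mu\ge1/S$.

**Coupled pairs.** Let $B\subseteq C_j$ with $j\ge1$, and fix an assignment $\xi$ to the leaves outside $B$. A *coupled pair* $(X,Y)$ on $B$ is obtained by drawing independent splits for the concepts in $B$.

- $X$ has $P$ on each $A_c\cup D_c$, and zeros on the other children.
- $Y$ has ones on each $A_c$, and $Q$ on the other children.

Both equal $\xi$ outside $B$, and they are independent given the splits. Marginally, $X$ has $P$ on $B$ and $Y$ has $Q$ on $B$.

**Potentials.** A neuron $u'$ takes finitely many values $\tau_0<\dots<\tau_s$, so

$$u'=\tau_0+\sum_{i\ge1}(\tau_i-\tau_{i-1})\,\mathbf 1[u'\ge\tau_i].$$

Hence any unit $w$ of layer $j\ge1$ is a nondecreasing function of

$$\Phi(x)=\sum_g\lambda_g\,g(x),$$

where $g$ ranges over finitely many units of layer $j-1$ and each $\lambda_g>0$. We call these the *input units* of $w$, and write $\lambda(U)$ for the total weight of a set $U$ of them. Define

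$$E(x,x')=\{g:g(x)=1,\ g(x')=0\},\qquad J(x,x')=\{g:g(x)=0,\ g(x')=1\}.$$

Since $\Phi(x)-\Phi(x')=\lambda(E)-\lambda(J)$,

$$w(x)=1\text{ and }w(x')=0\quad\Longrightarrow\quad\lambda(J(x,x'))<\lambda(E(x,x')).\tag{1}$$

**Duality.** Complement the inputs and negate all activities. The result is again an excitatory network, and each unit $g$ becomes the unit $1-g(\mathbf 1-x)$. Replace $A_c$ by the complement of $A_c\cup D_c$. This gives a design with the same $q$, and interchanges $P$ and $Q$. So each statement below has a *dual*, in which we interchange $P$ and $Q$, zeros and ones, and firing and silence.

### A.2 Capacity and blindness

**Lemma A.1 (Capacity).** Let $w$ be a unit of layer $j\ge0$. Let $B_1,\dots,B_N$ be disjoint nonempty subsets of $C_j$, and fix all leaves outside them. Let $p_i$ be the probability that $w$ fires with $P$ on $B_i$ and zeros on the other sets. If $\sum_ip_i>5L^2$, then with $Q$ on all the sets, $w$ is silent with probability at most $S^{-2}$.

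**Lemma A.2 (Blindness).** Let $(X,Y)$ be a coupled pair on $B\subseteq C_j$, where $j\ge1$. There is an exceptional set of values of $X$, of probability at most $1/S$, outside which every unit $g$ of layer $j-1$ with $g(X)=1$ satisfies $\Pr[g(Y)=0\mid X]\le\mu$. Consequently:

1. Every unit $g$ of layer $j-1$ satisfies $\Pr[g(X)=1,\ g(Y)=0]\le2\mu$.
2. Let $U$ be a set of weighted units of layer $j-1$ that is determined by $X$, and all of whose members fire on $X$. For $0<\kappa\le1$,
$$\Pr\big[\lambda\{g\in U:g(Y)=0\}>\kappa\lambda(U)\big]\le2\mu/\kappa .$$

*Proof of Lemmas A.1 and A.2.* We prove both lemmas, with their duals, by induction on $j$.

*Lemma A.1 at level $0$.* The unit is a constant or an input bit. If it fires with zeros on all the sets, the conclusion is immediate. Otherwise at most one $p_i$ is nonzero, and the hypothesis fails.

*Lemma A.2 at level $j$, from Lemma A.1 at level $j-1$.* We may assume $B\ne\emptyset$. Condition on $A^+=\bigcup_{c\in B}(A_c\cup D_c)$. This set is determined by $X$, and given it, $X$ and $Y$ are independent.

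For each $c\in B$, choose $q$ disjoint $\Delta$-subsets $D_c^1,\dots,D_c^q$ of $A^+\cap K_c$ uniformly at random. Let $D^s=\bigcup_cD_c^s$. Each $D^s$ has the conditional law of $\bigcup_cD_c$.

Apply the dual of Lemma A.1 to $D^1,\dots,D^q$. Fix ones on the rest of $A^+$, zeros on the children outside $A^+$, and $\xi$ outside $B$. The input with $P$ on all the sets $D^s$ stochastically dominates $X$. The input with $Q$ on $D^s$ and ones on the other sets is dominated by the version of $Y$ in which $\bigcup_cD_c=D^s$. Averaging over $s$ and the choice of subsets gives

$$\Pr[g(X)=1\mid A^+]>S^{-2}\quad\Longrightarrow\quad\Pr[g(Y)=0\mid A^+]\le5L^2/q=\mu .$$

Call $X$ exceptional if it fires some unit whose conditional firing probability is at most $S^{-2}$. Since the units of one neuron are nested, this has probability at most $S\cdot S^{-2}$. Parts 1 and 2 follow from $1/S\le\mu$ and Markov's inequality.

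*Lemma A.1 at level $j$, from Lemma A.2 at level $j$.* Draw independent coupled pairs $(X_i,Y_i)$ on the sets $B_i$, each with zeros on the other sets. Call $i$ *live* if $w(X_i)=1$ and $X_i$ is not exceptional. These events are independent. Since $N\le S$, the expected number of live indices is at least $5L^2-1\ge4L^2$. By a Chernoff bound, at least $2L^2$ indices are live, except with probability $e^{-L^2/2}\le4^{-L}$.

Condition on all the $X_i$, and form $2L$ disjoint groups of $L$ live indices. For a group $G$, let $Y_G$ be the coordinatewise maximum of the $Y_i$ with $i\in G$. For an input unit $g$, let $n_g=|\{i\in G:g(X_i)=1\}|$. By Lemma A.2 and independence,

$$\Pr[g(Y_G)=0]\le8^{-n_g}.$$

Call $g$ *heavy* if $n_g>L/2$, and *light* if $1\le n_g\le L/2$. By nesting, some heavy unit is silent on $Y_G$ with probability at most $S\,8^{-L/2}\le1/4$. By Markov's inequality, more than half of the light weight is silent with probability at most $1/4$. If neither happens, then

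$$\Phi(Y_G)\ \ge\ \lambda(\text{heavy})+\tfrac12\lambda(\text{light})\ \ge\ \frac1L\sum_{i\in G}\Phi(X_i).$$

Since $w$ fires on each of these $X_i$, it fires on $Y_G$. The groups succeed independently, each with probability at least $1/2$. The coordinatewise maximum of all the $Y_i$ has $Q$ on every set and dominates every $Y_G$. So $w$ is silent on it with probability at most $2\cdot4^{-L}\le S^{-2}$. ∎

### A.3 Consistency

**Lemma A.3 (Consistency).** Let $w$ be a unit of layer $j\ge1$. For $y\subseteq C_j$, write

$$\alpha(y)=\Pr[w(\mathrm{lo}(y))=0],\qquad\beta(y)=\Pr[w(\mathrm{hi}(y))=1].$$

1. If $y\subseteq y_1\cup\dots\cup y_t$, then $\Pr[w(\mathrm{mid}(y))=1]\le\sum_i\beta(y_i)+12t^2\mu$.
2. If $y\supseteq y_1\cap\dots\cap y_t$, then $\Pr[w(\mathrm{mid}(y))=0]\le\sum_i\alpha(y_i)+12t^2\mu$.
3. If $y_1\cap\dots\cap y_s\subseteq y_{s+1}\cup\dots\cup y_t$, where $1\le s<t$, then
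$$\sum_{i\le s}\alpha(y_i)+\sum_{i>s}\beta(y_i)\ge1-12t^2\mu .$$

*Proof.* Let $(X,Y)$ be a coupled pair on a set $B\subseteq C_j$. Partition $B$ into blocks $B_1,\dots,B_t$, possibly empty, and label each block *raising* or *erasing*. For a raising block, let $Y^i$ be $Y$ with ones on $B_i$. For an erasing block, let $X^i$ be $X$ with zeros on $B_i$.

*Claim:* With probability at least $1-12t^2\mu$, some raising block has $\Phi(X)\le\Phi(Y^i)$ or some erasing block has $\Phi(X^i)\le\Phi(Y)$.

*Proof of Claim:* Let $Z_i$ agree with $Y$ on $B_1,\dots,B_i$ and with $X$ elsewhere. Thus $Z_0=X$ and $Z_t=Y$.

For a raising block, let $Z_i^+$ be $Z_i$ with ones on $B_i$, and define

$$U_i=J(Z_i,Z_i^+),\qquad V_i=\{g\in U_i:g(X)=1\},\qquad V_i'=\{g\in U_i:g(Y^i)=0\}.$$

Given $X$ on the later blocks, $(X,Z_i)$ is a coupled pair on $B_1\cup\dots\cup B_i$. The set $U_i$ is determined by $Z_i$ and is silent on it. By the dual of Lemma A.2(2), $\lambda(V_i)\le\lambda(U_i)/(4t)$ except with probability $8t\mu$.

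Given $Y$ on $B_1,\dots,B_i$, the pair $(Z_i^+,Y^i)$ is a coupled pair on the later blocks. The set $U_i$ is then determined by $Z_i^+$ and fires on it. By Lemma A.2(2), $\lambda(V_i')\le\lambda(U_i)/2$ except with probability $4\mu$.

For an erasing block, let $Z_{i-1}^-$ be $Z_{i-1}$ with zeros on $B_i$, and define

$$U_i=E(Z_{i-1},Z_{i-1}^-),\qquad V_i=\{g\in U_i:g(Y)=0\},\qquad V_i'=\{g\in U_i:g(X^i)=1\}.$$

The same bounds hold, using the coupled pairs $(Z_{i-1},Y)$ and $(X^i,Z_{i-1}^-)$. So all the bounds hold together except with probability $12t^2\mu$.

Each $g\in E(X,Y)$ fires on $Z_{i-1}$ and is silent on $Z_i$ for some $i$. By monotonicity it lies in $U_i$, and hence in $V_i$. Therefore $\lambda(E(X,Y))\le M/4$, where $M=\max_i\lambda(U_i)$.

Choose $i$ attaining this maximum. If block $i$ is raising, then $E(X,Y^i)\subseteq E(X,Y)$. Also $J(X,Y^i)$ contains $U_i\setminus(V_i\cup V_i')$, whose weight is at least $M/4$. Hence $\Phi(X)\le\Phi(Y^i)$. If the block is erasing, the same argument applies to $(X^i,Y)$.

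*End of proof of Claim.*

For Part 1, partition $y$ into raising blocks $B_i\subseteq y_i$, and average over near misses outside $y$. Then $X$ is distributed as $\mathrm{mid}(y)$, and $Y^i$ as $\mathrm{hi}(B_i)$. The Claim gives the bound, since $\beta(B_i)\le\beta(y_i)$. Part 2 is dual.

For Part 3, partition $C_j$ into erasing blocks $B_i$ disjoint from $y_i$ for $i\le s$, and raising blocks $B_i\subseteq y_i$ for $i>s$. We have $X^i\le X$ and $Y\le Y^{i'}$. So the event in the Claim implies $w(X^i)\le w(Y^{i'})$ for some $i\le s<i'$. Then $w(X^i)=0$ or $w(Y^{i'})=1$. These events have probabilities at most $\alpha(y_i)$ and $\beta(y_{i'})$, and a union bound finishes the proof. ∎

### A.4 Tests

A *level $j$ test* $F$ consists of a set $B_F\subseteq C_j$ of *pivots* and a set of *sides*. Sides are concepts of level at least $j$, each labeled *on* or *off*. The leaf sets of the pivots and sides partition $C_0$. A test defines two independent inputs:

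- $X_F$ has $P$ on the pivots and on-sides, and zeros on the off-sides.
- $Y_F$ has $Q$ on the pivots and off-sides, and ones on the on-sides.

Define $\mathrm{err}(g,F)=\Pr[g(X_F)=0]+\Pr[g(Y_F)=1]$. We say that $g$ is *tied* at $F$ if both of these probabilities are at most $1/5$.

Let $y_F$ be the set of level $j$ concepts at or below an on-side. The input $X_F$ is a mixture of inputs $\mathrm{lo}(z)$ with $z\subseteq y_F\cup B_F$. The input $Y_F$ is a mixture of inputs $\mathrm{hi}(z')$ with $z'\supseteq y_F$. So, with $\alpha$ and $\beta$ defined for $g$,

$$\alpha(y_F\cup B_F)\le\Pr[g(X_F)=0],\qquad\beta(y_F)\le\Pr[g(Y_F)=1].\tag{2}$$

**Lemma A.4 (Isolation).** Let $j\ge1$, and let $F_1,\dots,F_t$ be level $j$ tests that all have $c$ as a pivot. Suppose every other level $j$ concept is at or below an on-side in one of them, and at or below an off-side in one of them. Then each unit $g$ of layer $j$ satisfies

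$$\mathrm{dev}(g,c)\le\sum_i\mathrm{err}(g,F_i)+12t^2\mu .$$

*Proof.* If $c\notin y$, then $y\subseteq\bigcup_iy_{F_i}$. If $c\in y$, then $y\supseteq\{c\}=\bigcap_i(y_{F_i}\cup B_{F_i})$. Apply (2) and Lemma A.3(1) or A.3(2). ∎

To *refine* a test $F$, draw a split of each pivot $v$. The members of $A_v$ become on-sides, those of $D_v$ become pivots, and the other children become off-sides. Existing sides are kept. For a random refinement $F'$, the inputs $X_{F'}$ and $Y_{F'}$ have the same marginal laws as $X_F$ and $Y_F$. They form a coupled pair on $B_F$, and $X_{F'}\le Y_{F'}$ on all other leaves.

The *root test* has pivot $c^*$ and no sides. For $v\in C_j$, let $\mathcal D_v$ be the law of the level $j$ test obtained by refining it repeatedly, conditioned on $v$ being a pivot.

Now fix a unit $w$ of layer $j\ge1$, a level $j$ test $F$, and a refinement $F'$. Among the input units of $w$, define

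$$H(x)=\{g:g(x)=1,\ \Pr[g(X_{F'})=0]>1/5\},$$
$$H'(x')=\{g:g(x')=0,\ \Pr[g(Y_{F'})=1]>1/5\}.$$

Below, $x$ and $x'$ range over the supports of $X_{F'}$ and $Y_{F'}$.

- The pair $(x,x')$ is *fair* if at most $1/50$ of the weight of $H(x)$ is silent on $x'$, and at most $1/50$ of the weight of $H'(x')$ fires on $x$.
- The input $x$ is *typical* if $(x,Y_{F'})$ is unfair with probability at most $1/100$. Typical $x'$ are defined symmetrically.
- The pair is *clean* if it is fair and both members are typical.

Let $f(F')$ be the probability that $(X_{F'},Y_{F'})$ is unfair. Call $F'$ *good* if $\mathrm{err}(w,F')\le1/20$ and $f(F')\le\sqrt\mu$. For good $F'$, Markov's inequality shows that each input is atypical with probability at most $100\sqrt\mu$. So the pair is clean except with probability $201\sqrt\mu$.

**Lemma A.5 (Tied weight).**

1. A random refinement $F'$ of $F$ has $f(F')>\sqrt\mu$ with probability at most $200\sqrt\mu$.
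2. Let $F'$ be good, and let $W(F')$ be the weight of the input units tied at $F'$. Then $W(F')>0$, and every clean pair satisfies $\lambda(E(x,x'))\le2W(F')$.

*Proof.* For Part 1, the law of $X_{F'}$ depends only on $F$ and the sets $A_v\cup D_v$. These sets can be read from $X_{F'}$. So, given $F$, the set $H(X_{F'})$ is determined by $X_{F'}$.

Condition on $X_{F'}$ outside $B_F$, and lower $Y_{F'}$ to agree with it there. This can only silence more units. By Lemma A.2(2), the first fairness condition fails with probability at most $100\mu$. The second condition is dual. Thus $\mathbb E f(F')\le200\mu$, and Markov's inequality gives Part 1.

For Part 2, let $M$ be the largest value of $\lambda(H(x))$ or $\lambda(H'(x'))$ over typical inputs. A unit of $E(x,x')$ is tied, or belongs to $H(x)$, or belongs to $H'(x')$. Hence every clean pair satisfies

$$\lambda(E(x,x'))\le W(F')+M/25.\tag{3}$$

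By duality, assume $M=\lambda(H(x_0))$ for a typical $x_0$. Draw $(X,Y)=(X_{F'},Y_{F'})$. Each member of $H(x_0)$ is silent on $X$ with probability greater than $1/5$. So with probability at least $1/9$, the weight of its silent members is at least $M/10$.

The probability that $w$ errs on $X$ or $Y$, or that $(X,Y)$ is not clean, or that $(x_0,Y)$ is unfair, is at most

$$\tfrac1{20}+201\sqrt\mu+\tfrac1{100}<\tfrac19 .$$

So some outcome has the stated silent weight and none of these three failures. For that outcome, (1) and (3) give

$$\frac M{10}-\frac M{50}\ \le\ \lambda(J(X,Y))\ <\ \lambda(E(X,Y))\ \le\ W(F')+\frac M{25}.$$

Thus $M/25<W(F')$. Substituting this in (3) completes the proof. ∎

## B Analysis for Sharp Thresholds

Here we use the standard design with $\Delta=1$. Then $q=\min\{a,k-a+1\}\ge\rho k$, and $\mu=O(\log^2S/k)$. If $\mu>10^{-8}$, a large $\Gamma$ makes $\delta\ge1$. In that case constant units for all $c\ne c^*$ satisfy Theorem 5.1. So assume $\mu\le10^{-8}$.

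Every test obtained from the root test now has one pivot, which is uniform in its level. To avoid losing a constant factor at each level, we track a truncated error. Let

$$\psi(s)=\min\{s,\ 1/20\},\qquad\Psi(g,v)=\mathbb E_{F\sim\mathcal D_v}\,\psi(\mathrm{err}(g,F)).$$

### B.1 Descending one level

**Lemma B.1.** Let $j\ge2$, let $v\in C_j$, and let $w$ be a unit of layer $j$. For each child $c$ of $v$ there is a unit $g_c$ of layer $j-1$, either constant or an input unit of $w$, such that

$$\frac1k\sum_c\Psi(g_c,c)\le\Psi(w,v)+211\sqrt\mu .$$

*Proof.* Let $T_c$ be the set of input units of $w$ that are tied at some level $j-1$ test whose only pivot is $c$. Let $W_c=\lambda(T_c)$. If $W_c>0$, choose $g_c\in T_c$ at random, with probability proportional to its weight. Otherwise let $g_c$ be constant. It suffices to prove the bound in expectation over these choices.

*Claim 1:* The sets $T_c$ are disjoint. Each $g\in T_c$ fires on $\mathrm{hi}(\{c\})$ with probability greater than $1/2$.

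*Proof of Claim 1:* Suppose $g$ is tied at a test $F_1$ with pivot $c$. Apply (2) and Lemma A.3(3) to the inclusion $y_{F_1}\cup\{c\}\subseteq y_{F_1}\cup\{c\}$, regarding the right side as a union of two sets. This gives

$$\tfrac15+\tfrac15+\beta(\{c\})\ge1-108\mu,$$

which proves the second statement.

Suppose $g$ is also tied at a test $F_2$ with pivot $c'\ne c$. Then

$$(y_{F_1}\cup\{c\})\cap(y_{F_2}\cup\{c'\})\subseteq y_{F_1}\cup y_{F_2}.$$

Lemma A.3(3) gives $4/5\ge1-192\mu$, a contradiction.

*End of proof of Claim 1.*

Fix a test $F$ with pivot $v$, and a set $A^+$ of $a$ children of $v$. For $c\in A^+$, let $F_c$ be the refinement with $D_v=\{c\}$ and $A_v=A^+\setminus\{c\}$. All the inputs $X_{F_c}$ have the same law; let $X$ have this law. Let $G$ be the set of $c\in A^+$ for which $F_c$ is good.

*Claim 2:* $\displaystyle\sum_{c\in G}\Pr[w(X)=1,\ g_c(X)=0]\le6+100a\sqrt\mu$.

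*Proof of Claim 2:* Assume $G\ne\emptyset$. By Lemma A.5, $W_c>0$ for all $c\in G$. Choose $c_0\in G$ minimizing $W_c$. Fix an $x$ that is typical for $F_{c_0}$ and has $w(x)=1$. Draw $Y=Y_{F_{c_0}}$.

Call $Y$ *useful* if $(x,Y)$ is clean and $w(Y)=0$. This has probability at least $1-\frac1{100}-\frac1{100}-\frac1{20}>\frac9{10}$. For useful $Y$, (1) and Lemma A.5 give $\lambda(J(x,Y))\le2W_{c_0}$.

Each $c\in G\setminus\{c_0\}$ is an on-side of $F_{c_0}$, so $Y$ stochastically dominates $\mathrm{hi}(\{c\})$. By Claim 1, for every $g\in T_c$ the event that $Y$ is useful and $g(Y)=1$ has probability at least $2/5$. Since the sets $T_c$ are disjoint,

$$\frac25\sum_{c\in G\setminus\{c_0\}}\lambda\{g\in T_c:g(x)=0\}\ \le\ \mathbb E\big[\lambda(J(x,Y))\,\mathbf 1[Y\text{ useful}]\big]\ \le\ 2W_{c_0}.$$

Because $W_c\ge W_{c_0}$, it follows that

$$\sum_{c\in G\setminus\{c_0\}}\Pr[g_c(x)=0]\le5 .$$

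The child $c_0$ contributes at most $1$ more. Atypical values of $X$ contribute at most $a\cdot100\sqrt\mu$.

*End of proof of Claim 2.*

Let $F'$ be a random refinement of $F$, with pivot $c$. Given $A^+=A_v\cup D_v$, the pivot is uniform in $A^+$. Apply Claim 2, and its dual in which $A_v$ is fixed. Together they show that

$$\mathbf 1[F'\text{ good}]\,\Big(\Pr[w(X_{F'})=1,\ g_c(X_{F'})=0]+\Pr[w(Y_{F'})=0,\ g_c(Y_{F'})=1]\Big)$$

has expectation at most $12/q+200\sqrt\mu\le201\sqrt\mu$. For good $F'$, this quantity bounds the increase in $\psi(\mathrm{err})$ when $w$ is replaced by $g_c$.

If $\mathrm{err}(w,F')>1/20$, there is no increase, because $\psi$ is already at its maximum. The remaining refinements have $f(F')>\sqrt\mu$. By Lemma A.5(1) they contribute at most $200\sqrt\mu/20$. Therefore

$$\mathbb E\,\psi(\mathrm{err}(g_c,F'))\ \le\ \mathbb E\,\psi(\mathrm{err}(w,F'))+211\sqrt\mu\ \le\ \psi(\mathrm{err}(w,F))+211\sqrt\mu .$$

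The last step uses the concavity of $\psi$ and the identity $\mathbb E\,\mathrm{err}(w,F')=\mathrm{err}(w,F)$. The distribution of $g_c$ does not depend on $F$, so averaging over $F\sim\mathcal D_v$ proves the lemma. ∎

### B.2 Proof of Theorem 5.1

Set $\mathrm{rep}(c^*)=w$. Its deviation and its value of $\Psi$ are both at most $\eta$. Apply Lemma B.1 from the root downward to define the other representatives.

Let $e_c=\mathbb E_{F\sim\mathcal D_c}\mathrm{err}(\mathrm{rep}(c),F)$. Since $s\le40\psi(s)$ for $0\le s\le2$, at each level $j\ge1$ we have

$$\frac1{|C_j|}\sum_{c\in C_j}e_c\le40\,(\eta+211\,\ell\sqrt\mu).\tag{4}$$

For Part 1, fix $c\ne c^*$. Under $\mathcal D_c$, each proper ancestor of $c$ independently labels as "on" a uniform set of $a-1$ of its $k-1$ children off the path to $c$.

Let $t=\lceil(k-1)/(q-1)\rceil=O(1/\rho)$. At each ancestor, arrange these $k-1$ children in a random cyclic order. In the $i$-th of $t$ tests, let the on-sides be the interval of length $a-1$ starting at position $i(q-1)$. Each test has law $\mathcal D_c$. The intervals and their complements have length at least $q-1$, so each of these two families covers the cycle. Taking expectations in Lemma A.4 gives

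$$\mathrm{dev}(\mathrm{rep}(c),c)\le t\,e_c+12t^2\mu .$$

Together with (4), this proves Part 1.

For Part 2, distinctness follows from Lemma 4.4 and the fact that different levels use different layers. A unit with deviation below $1/2$ is not constant. By Lemma B.1 it is an input unit of its parent's representative, so the required edge has positive weight.

For Part 3, the law of $P_{c^*}$ given that $c$ is marked is that of $X_F$ with $F\sim\mathcal D_c$. So the first probability is at most $e_c$. Given that $c$ is unmarked, $P_{c^*}$ is a mixture of inputs $\mathrm{lo}(y)$ with $c\notin y$. Since $\mathrm{lo}(y)\le\mathrm{mid}(y)$, the second probability is at most $\mathrm{dev}(\mathrm{rep}(c),c)$. ∎

## C Analysis for Robust Recognition

In this appendix, implicit constants may depend on $\ell$, $\rho$ and $\varepsilon$. Fix $1\le j<\ell$. Call $c\in C_j$ *missing* if no unit of layer $j$ has deviation at most $\varepsilon$ from it. Assume for contradiction that more than an $\varepsilon$ fraction of $C_j$ is missing.

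### C.1 Choosing the design

Call a level $j$ concept *rich* if it is missing. Call a higher concept rich if at least $\varepsilon k/\ell$ of its children are rich. By induction, if a level $i$ concept is not rich, then at most an $(i-j)\varepsilon/\ell$ fraction of its level $j$ descendants are missing. Hence the root is rich.

For each rich $c$ above level $j$, let $K_c$ consist of $\lceil\varepsilon k/\ell\rceil$ rich children, and let $b_c=\lfloor b|K_c|/k\rfloor$. Use the standard design for all other concepts. Scenes at level $j$ are unchanged, so deviations at that level keep their meaning. All pivots at levels $j$ and above are rich.

We have $\Delta\le(r_2-r_1)k+2$ and $q=\Omega(k/\Delta)$. So for large $\Gamma$ the design is well defined and has two properties.

- **(D1)** $\mu\le L^{-m}$, where the constant $m$ can be made as large as we wish by increasing $\Gamma$.
- **(D2)** In the split of any concept, each child lies in $A$ with probability at least $\rho/2$, and outside $A\cup D$ with probability at least $\rho/2$. This remains true when we condition on another given child lying in $D$.

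For (D2), the probabilities in question are $b/k$ and $1-b/k$, up to an error of $O(\Delta/k)$.

Under this design, $P_{c^*}$ still $r_2$-supports the root, and $Q_{c^*}$ still fails to $r_1$-support it. So the recognizing unit has error $0$ at the root test.

### C.2 Descending one level

**Lemma C.1.** Let $i>j$, let $v\in C_i$ be a possible pivot, and let $w$ be a unit of layer $i$. Let

$$e=\mathbb E_{F\sim\mathcal D_v}\mathrm{err}(w,F),\qquad\theta=(21e+409\sqrt\mu)^{1/3}.$$

If $L\theta$ is below a sufficiently small constant, then there are a child $c\in K_v$ and a unit $g$ of layer $i-1$ with $\mathbb E_{F\sim\mathcal D_c}\mathrm{err}(g,F)=O(L\theta)$.

*Proof.* Draw $F\sim\mathcal D_v$, a refinement $F'$, and $(X,Y)=(X_{F'},Y_{F'})$. Let $T$ be the set of input units of $w$ that are tied at some possible $F'$.

*Claim 1:* Some $g\in T$ satisfies $\Pr[g(X)=0,\ g(Y)=1]\le\theta^3$.

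*Proof of Claim 1:* Let $\mathcal G$ be the event that $F'$ is good, $(X,Y)$ is clean, and $w$ is correct on both inputs. By Lemma A.5(1) and Markov's inequality, $\mathcal G$ fails with probability at most $21e+401\sqrt\mu<1$. In particular, Lemma A.5(2) gives $\lambda(T)>0$.

Since $X\le Y$ outside $B_F$, Lemma A.2(1) shows that any fixed input unit lies in $E(X,Y)$ with probability at most $2\mu$. If it is tied at $F'$, the conditional probability is at least $16/25$. So it is tied at $F'$ with probability at most $4\mu$. By (1) and Lemma A.5(2),

$$\mathbb E\big[\lambda(J(X,Y))\,\mathbf 1_{\mathcal G}\big]\le2\,\mathbb E\,W(F')\le8\mu\,\lambda(T).$$

Hence some $g\in T$ has $\Pr[g\in J(X,Y)\text{ and }\mathcal G]\le8\mu$. Adding the probability that $\mathcal G$ fails proves the claim.

*End of proof of Claim 1.*

Fix this $g$, and a possible refinement $F_0$ at which it is tied. Define $\alpha$ and $\beta$ for $g$ as in Lemma A.3. Let $z$ be the set of level $i-1$ concepts on which $X$ is nonzero. Let $z'$ be the set on which $Y$ is all ones.

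Given $z$ and $z'$, the inputs are independent and distributed as $\mathrm{lo}(z)$ and $\mathrm{hi}(z')$. So Claim 1 says that $\mathbb E[\alpha(z)\beta(z')]\le\theta^3$. Consequently,

$$\Pr[\alpha(z)>\theta\text{ and }\beta(z')>\theta]\le\theta.\tag{5}$$

Say that $(z,z')$ *contradicts* $c$ if either $\alpha(z)\le\theta$ and $c\notin z$, or $\beta(z')\le\theta$ and $c\in z'$.

*Claim 2:* Some $c\in B_{F_0}$ is contradicted with probability $O(L\theta)$.

*Proof of Claim 2:* Draw $s=\lfloor1/(20\theta)\rfloor$ independent copies of $(z,z')$, and form two families of sets.

- The first contains $y_{F_0}\cup B_{F_0}$ and the sampled sets $z$ with $\alpha(z)\le\theta$.
- The second contains $y_{F_0}$ and the sampled sets $z'$ with $\beta(z')\le\theta$.

By (2), the corresponding values of $\alpha$ and $\beta$ sum to at most $2/5+2s\theta\le1/2$. The number of sets is $t\le2s+2\le1/(5\theta)$. Since $\mu<\theta^2$, we have $12t^2\mu<1/2$.

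By Lemma A.3(3), some concept lies in every set of the first family and in no set of the second. It belongs to $B_{F_0}$, and no sample contradicts it. This holds for every outcome of the sampling. So if $\sigma_c$ is the probability that $c$ is contradicted, then

$$\sum_{c\in B_{F_0}}(1-\sigma_c)^s\ge1 .$$

There are at most $S$ terms, so some $\sigma_c$ is at most $(\ln S)/s=O(L\theta)$.

*End of proof of Claim 2.*

Fix this $c$. Suppose that $c$ is not contradicted and that the event in (5) does not occur. If $c\in z'$, then $\beta(z')>\theta$, so $\alpha(z)\le\theta$ and $c\in z$. Similarly, if $c\notin z$, then $\beta(z')\le\theta$. Therefore each of

$$\Pr[c\in z'\setminus z],\qquad\Pr[c\in z',\ g(X)=0],\qquad\Pr[c\notin z,\ g(Y)=1]\tag{6}$$

is $O(L\theta)$.

Suppose that the parent $v'$ of $c$ is not $v$. Apply (D2) at the lowest common ancestor of $v$ and $v'$. With probability at least $\rho/2$, the concept $v'$ is at or below an on-side of $F$. In that case $c\in z'$, and by (D2) again, $c\notin z$ with conditional probability at least $\rho/2$. This contradicts the first bound in (6). So $c$ is a child of $v$, and $c\in K_v$ because $c$ is a pivot of $F_0$.

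Now $c\in z'$ exactly when $c\in A_v$, and $c\notin z$ exactly when $c\notin A_v\cup D_v$. Both events have probability at least $\rho/2$.

The input $X$ depends on the split of $v$ only through $A_v\cup D_v$. Given any value of this set that contains $c$, the probability that $c\in D_v$ is the same. So $X$ has the same law given $c\in A_v$ as given $c\in D_v$. Dually, $Y$ has the same law given $c\notin A_v\cup D_v$ as given $c\in D_v$. Conditioning $F'$ on $c\in D_v$ gives $\mathcal D_c$, so the last two bounds in (6) prove the lemma. ∎

### C.3 Proof of Theorem 6.1

Start at the root with error $0$, and apply Lemma C.1 a total of $\ell-j$ times. Each application replaces the error $e$ by $O\big(L(e+\sqrt\mu)^{1/3}\big)$. Since $\ell$ is fixed, (D1) lets us keep all these errors below any prescribed constant power of $1/L$. We reach a missing concept $c\in C_j$ and a unit $g$ of layer $j$ whose expected error $e$ under $\mathcal D_c$ is this small.

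Draw $t=\lceil(2/\rho)\ln(8S)\rceil=O(L)$ independent tests from $\mathcal D_c$. By (D2), in each test any other level $j$ concept is at or below an on-side with probability at least $\rho/2$. The same holds for off-sides. By a union bound, the tests satisfy the hypothesis of Lemma A.4 with probability at least $3/4$. By Markov's inequality, their errors sum to at most $2te$ with probability at least $1/2$.

Some outcome has both properties. For large $\Gamma$ we therefore obtain

$$\mathrm{dev}(g,c)\le2te+12t^2\mu\le\varepsilon,$$

which contradicts the fact that $c$ is missing. So at most an $\varepsilon$ fraction of $C_j$ is missing. Distinctness follows from Lemma 4.4. ∎
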